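# The Classification Permutation Test After Matching: An Exact Identity for Optimal Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched studies are often checked by permuting treatment within pairs, although the pairs were chosen with the treatment labels in view. We ask whether the within-pair Classification Permutation Test (CPT) would pass a perfectly randomized experiment that had been optimally matched. Only an exponentially small fraction of the permutations are compatible with the match. We show that they nevertheless give the asymptotically correct variance for every smooth measure of imbalance, in every dimension and for every fixed proportion of surplus controls. The imbalance is asymptotically normal, and the only error is a deterministic shift. For uniform covariates, a logistic CPT with two-way interactions, scored by its fitted probabilities, has asymptotically exact size. Adding squared terms can make it reject with probability tending to one. The proofs rest on a finite-sample identity for optimal assignment with an arbitrary cost function.

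## 1 Introduction

A matched observational study is meant to resemble an experiment, and researchers test the resemblance by checking covariate balance. Gagnon-Bartsch and Shem-Tov (2016) proposed the CPT for this purpose. In their analysis of matched college students, permuting treatment across matches indicated unusually good balance, while permuting within matches indicated imbalance.

This paper asks whether the second verdict can be trusted. Suppose that treatment really was assigned at random and that the units were then optimally matched. How often does the within-pair CPT reject?

Within-pair balance tests have been developed by Hansen and Bowers (2008), Branson (2021) and Chen et al. (2023), who build independence across pairs into the null hypothesis. Pashley et al. (2021) and Pimentel and Huang (2024) point out that permuted labels might have produced different pairs. Pimentel and Yu (2024) characterize the compatible permutations for matching on a scalar score. Guo and Rothenhäusler (2023) and Jin (2026) justify paired tests on outcomes in low dimensions by showing that covariate imbalance is negligible beside outcome noise. A balance test has no outcome noise, so it requires the distribution of the imbalance itself.

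The closest work is Jin (2026). In essentially our setting, with $n$ units and $p$ covariates, Jin bounds the mean of the average imbalance by $n^{-2/p}$ and its second moment by $n^{-4/p}+n^{-1/2-2/p}$, up to logarithms. Jin also uses a variance bound of order $n^{-1}$.

We make three contributions. (1) We prove an exact exponential identity for optimal matching. (2) We show that the average imbalance has variance $n^{-1-2/p}$ up to logarithms, that this variance is asymptotically equal to the within-pair permutation variance, and that a central limit theorem holds in every dimension. (3) We give cases in which the within-pair CPT has exact limiting size, and two different ways in which it rejects a randomized experiment.

Section 2 describes the results informally and Section 3 gives examples. Section 4 contains the formal statements. Proofs are in the Appendix.

## 2 Overview of the Results

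There are $l$ treated units with covariates $X_i\sim F$ and $m\ge l$ controls with covariates $Y_j\sim G$, all independent. Let $n=l+m$. A randomized experiment has $F=G$. Optimal matching chooses the injection $\sigma$ that minimizes $\sum_i c(X_i,Y_{\sigma(i)})$, where $c(x,y)=|x-y|^2/2$.

The within-pair test computes a statistic $S(t)$ for each of the $2^l$ labelings $t$ that treat one unit in every pair. If $T$ is the observed labeling, its $P$-value is
$$P\equiv 2^{-l}\,\#\{t:S(t)\ge S(T)\}.$$

Our main classifier is logistic regression with an intercept and features $\varphi(x)\in\mathbb R^k$, fitted to the $2l$ matched units. We let $S(t)$ be the average fitted probability of the correct label. This is the expected in-sample accuracy when predictions are drawn from the fitted probabilities. We call the resulting test the *logistic CPT*. To leading order, $S(T)-1/2$ is a quadratic form in the imbalance
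$$D\equiv\sum_{i=1}^l D_i,\qquad D_i\equiv\varphi(X_i)-\varphi(Y_{\sigma(i)}).$$
Permuting within pairs gives $D$ mean zero and covariance $V\equiv\sum_iD_iD_i^\top$.

It is not clear that $V$ should be correct, because treated units compete for controls and the $D_i$ are dependent. The argument has three steps. (1) Competition is one-sided: of any two treated units, at least one keeps its partner when the other is removed. (2) A stronger form of this fact makes sums over pairs satisfy the exponential identity of a martingale, after a random centering. (3) Displacements under optimal matching form a gradient field, so the centering is nearly deterministic.

## 3 Examples

### 3.1 Periodic covariates

Let $F$ be uniform on a flat torus, fix any distinct controls, and let $D_i$ be the displacement within pair $i$. The displacement that a new treated unit at $x$ would receive is the gradient of the optimal total cost with respect to $x$. It therefore integrates to zero. Corollary 1 below gives
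$$\mathbb E D=0,\qquad \mathrm{Cov}(D)=\mathbb E V$$
exactly, for all $l\le m$ and all $p$.

### 3.2 A randomized experiment with uniform covariates

Let $F=G$ be uniform on a cube, and let $l/m$ converge to a limit in $(0,1)$. Propositions 3–5 give the following limits at level $\alpha$.

| Within-pair test | Range | Limiting size |
|---|---|---|
| Logistic CPT with main effects and two-way interactions | every $p$, every ratio | $\alpha$ |
| The same, with squares added | $p\ge3$, small enough ratio | $1$ |
| Statistic equal to the optimal matching cost | every $p$, every ratio | $1$ |

## 4 Theory

We first state the identity (4.1), then the limit theorem (4.2) and its consequences for the CPT (4.3). Comments follow (4.4).

### 4.1 Reformulation

Hold the controls fixed. In this subsection $F$ may be any distribution and $c(x,j)$ any real measurable cost. We assume only that the optimal assignment of $l$ or fewer draws is almost surely unique. This holds for squared distance when $F$ has a density and the controls are distinct.

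Let $\tau(x)$ be the control that $x$ receives when $X_1,\dots,X_{l-1},x$ are optimally matched. For a function $q(x,j)$, write
$$q_i\equiv q(X_i,\sigma(i)),\qquad \bar q\equiv\int q(x,\tau(x))\,dF(x).$$
By exchangeability, $\mathbb E\sum_iq_i=l\,\mathbb E\bar q$.

**Proposition 1.** *If a measurable function $z$ lies between two positive constants, then*
$$\mathbb E\left[\frac{z_1z_2\cdots z_l}{\bar z^{\,l}}\right]=1.$$

Taking $z=e^{\theta q}$ and differentiating twice at $\theta=0$ gives the following.

**Corollary 1.** *For bounded $q$,*
$$\mathbb E\Big(\sum_iq_i-l\bar q\Big)^2=\mathbb E\sum_iq_i^2-l\,\mathbb E\bar q^{\,2}.$$

No covariances between pairs appear on the right. A second corollary will let us replace the treated sample by $F$ itself, provided the controls are given random capacities.

**Corollary 2.** *Let $\mu_j\equiv F\{x:\tau(x)=j\}$. Let $\Gamma\sim\mathrm{Gamma}(l,1)$ and $E_1',\dots,E_m'\sim\mathrm{Exp}(1)$ be independent of each other and of the data. Then the variables*
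$$E_j\equiv\Gamma\mu_j+E_j'\,I\{j\text{ is not used by }\sigma\}$$
*are IID $\mathrm{Exp}(1)$.*

### 4.2 The Distribution of the Imbalance

We return to squared distance and random controls. The following holds throughout the rest of the paper, with $p,k,f,g,\varphi,\varepsilon$ fixed and $n\to\infty$.

**Assumption 1.** *$F$ and $G$ have densities $f$ and $g$ on $\Omega=[-1/2,1/2]^p$, bounded between positive constants, and $f\in C^1(\Omega)$. For some $\varepsilon>0$, we have $l\ge\varepsilon n$ and $mg\ge(1+\varepsilon)lf$. The features are in $C^2(\Omega)$, and $1,\varphi_1,\dots,\varphi_k$ are linearly independent.*

The inequality between the densities keeps the propensity score uniformly below $1/2$. Let $\Sigma_n\equiv\mathbb EV$.

**Proposition 2.** *We have*
$$\Sigma_n^{-1/2}(D-\mathbb ED)\Rightarrow N(0,I).$$
*Moreover, $\Sigma_n^{-1/2}\mathrm{Cov}(D)\Sigma_n^{-1/2}\to I$, and $\Sigma_n^{-1/2}V\Sigma_n^{-1/2}\to I$ in probability. Up to powers of $\log n$, the eigenvalues of $\Sigma_n$ have order $n^{1-2/p}$, and $|\mathbb ED|$ is at most of that order.*

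The bound on $\mathbb ED$ is due to Jin (2026). The proposition shows that the paired balance statistic $D^\top V^{-1}D$ is approximately noncentral $\chi^2_k$, with deterministic noncentrality
$$\nu_n\equiv(\mathbb ED)^\top\Sigma_n^{-1}\,\mathbb ED .$$

### 4.3 The Size of the CPT

**Proposition 3.** *If $\nu_n\to0$, the logistic CPT satisfies $\mathbb P(P\le\alpha)\to\alpha$ for every $0<\alpha<1$. The condition holds if either*

*(a) $p=1$; or*

*(b) $f$ and $g$ are even in each coordinate, and the features are the main effects, with or without the products $x_ax_b$, $a\ne b$.*

The shift need not vanish, even in a randomized experiment.

**Proposition 4.** *For each $p\ge3$ there is a $c_p>0$ with the following property. If $F=G$ is uniform, $l\le c_pm$, and the span of the features contains $|x|^2$, then the $P$-value of the logistic CPT tends to zero in probability.*

Other statistics can detect the dependence between pairs directly.

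**Proposition 5.** *Let $S(t)$ be the least cost of a perfect matching between the two classes of $t$. There is a $c_0>0$ such that $P\le e^{-c_0n}$ with probability tending to one.*

### 4.4 Comments

Proposition 5 shows that the matched sample is far from a paired experiment. Proposition 2 therefore cannot be proved by approximating the labels with coin flips.

The identity has several relatives. When $l=m$, Corollary 2 says that $\mu$ is uniform on the simplex, as for the statistically equivalent blocks of Tukey (1947). Zuyev (1999) obtains Gamma laws for Poisson stopping sets, and Privault (2012) derives exponential identities from acyclic dependence. Our counting step is the bijection argument for unique sink orientations of Szabó and Welzl (2001). We are not aware of an earlier version of Proposition 1 for optimal assignment.

Our results have two main limits. We do not evaluate $\nu_n$ in general. We also do not determine the size of the test when the logistic predictions are rounded to 0 or 1, as in the original CPT. That statistic counts pairs crossing a decision boundary and is not a smooth imbalance.

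## 5 Discussion

Optimal matching creates strong dependence between pairs, but this dependence does not change the limiting variance of smooth imbalances. For such statistics, the within-pair test assesses whether the expected imbalance left by the algorithm is negligible.

That is a useful diagnostic, but it differs from a test of random assignment. A randomized experiment can fail it because matched controls lie, on average, nearer the center of the data than their treated partners. A within-pair rejection after matching is therefore not by itself evidence of confounding.

## A Appendix: Proofs

Section A.1 proves the exact identities. Section A.2 shows that $\bar q$ is nearly deterministic, and Section A.3 proves the limit theorems.

### A.1 The Identity

Consider a cost matrix with more columns than rows, in which every set $I$ of rows has a unique optimal assignment $\sigma_I$. The *price* $w^I_j$ is the increase in the optimal cost of $I$ when column $j$ is deleted.

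We recall the usual description of these prices. For $i\in I$, draw an arc from $\sigma_I(i)$ to each column $j$, of length $c(i,j)-c(i,\sigma_I(i))$. Any other assignment of $I$ differs from $\sigma_I$ by disjoint cycles and paths ending at unused columns, each of nonnegative length. Thus $w_j^I$ is the length of a shortest path from $j$ to an unused column.

Call $j$ *$I$-best for $i$* if it minimizes $c(i,j)+w_j^I$. Then:

- Prices are nonnegative and vanish on unused columns.
- If $i\notin I$, then $\sigma_{I\cup\{i\}}(i)$ is the only $I$-best column for $i$. Adding $i$ keeps every used column in use.
- If $i\in I$, then $\sigma_I(i)$ is $I$-best for $i$. Each arc of a shortest path moves a row to a column that is $I$-best for it.

**Lemma 1.** *If $I\ne J$, some $i\in I\triangle J$ satisfies $\sigma_{I\cup\{i\}}(i)=\sigma_{J\cup\{i\}}(i)$. Also, $J\subset I$ implies $w^J\le w^I$.*

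The second statement goes back to Shapley (1962).

*Proof.* Let $\Delta=w^J-w^I$, and let $H$ be the set of columns maximizing $\Delta$. Suppose $i\in J$ and $b=\sigma_J(i)\in H$. If $a$ is $I$-best for $i$, then
$$c(i,a)+w_a^I\le c(i,b)+w_b^I,\qquad \Delta_a\le\Delta_b .$$
Since $b$ is $J$-best, both are equalities. So $b$ is $I$-best for $i$, and all $I$-best columns for $i$ lie in $H$. If such an $i$ lies outside $I$, it has the required property.

If $\Delta\equiv0$, exchange $I$ and $J$ if necessary and take any $i\in J\setminus I$. Otherwise we may assume $\max\Delta>0$. Then $\sigma_J$ uses every column of $H$. Suppose the $|H|$ rows occupying these columns all belong to $I$. Then $\sigma_I$ also maps them onto $H$, and a shortest path for $I$ that starts in $H$ never leaves $H$. This is impossible, since the path ends at an unused column.

Hence one of these rows lies outside $I$. We have also shown that $\max\Delta>0$ implies $J\not\subset I$. ∎

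**Proof of Proposition 1.** Rescale so that $0<z_*\le z\le1$, and set $z(x,0)=0$. Draw $X_1,\dots,X_N$ from $F$, along with independent uniform variables $U_1,\dots,U_N$.

Apply the following rule to a set $I\subset\{1,\dots,N\}$. Match its $\min(l,|I|)$ smallest indices optimally, and give the others the partner $0$. Let $\lambda_I(i)$ be the partner of $i$ when the rule is applied to $I\cup\{i\}$.

This rule is itself an assignment problem. Add $N+1$ overflow columns, each costing row $i$ the amount $(N+1-i)M$. Add $m-l$ dummy rows, always present, with cost zero at the controls and prohibitive cost elsewhere. For large $M$ every optimum follows the rule, with overflow read as $0$. A small perturbation makes all optima unique without changing this. By Lemma 1, whenever $I\ne J$, some $i\in I\triangle J$ has $\lambda_I(i)=\lambda_J(i)$.

Define
$$\Phi(I)\equiv\{i:U_i<z(X_i,\lambda_I(i))\}.$$
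The index just found belongs to exactly one of $I,J$, and to both or neither of $\Phi(I),\Phi(J)$. Thus $I\mapsto I\triangle\Phi(I)$ is injective, and hence bijective. Exactly one $I$ satisfies $\Phi(I)=I$, so
$$\sum_I\mathbb P\{\Phi(I)=I\}=1 .$$

Sets with $|I|>l$ contribute zero. Sets with $|I|<l$ contribute at most $\sum_{a<l}\binom Na(1-z_*)^{N-a}$, which tends to zero as $N\to\infty$.

Now let $|I|=l$ and $\max I=a$, and condition on $(X_i)_{i\in I}$. No index above $a$ belongs to $\Phi(I)$. Each of the $a-l$ indices below $a$ and outside $I$ would displace $a$ and receive the partner $\tau(X_i)$ computed from $I\setminus\{a\}$. These indices avoid $\Phi(I)$ independently, each with probability $1-\bar z$. Letting $N\to\infty$ gives
$$1=\sum_{a\ge l}\binom{a-1}{l-1}\mathbb E\big[z_1\cdots z_l\,(1-\bar z)^{a-l}\big]=\mathbb E\big[z_1\cdots z_l\,\bar z^{\,-l}\big].\qquad∎$$

**Proof of Corollary 2.** Take $s_j\ge0$ and $z(x,j)=1+s_j$. Integrating out $\Gamma$ and the $E_j'$ gives
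$$\mathbb Ee^{-\sum_js_jE_j}=\mathbb E\big[z_1\cdots z_l\,\bar z^{\,-l}\big]\prod_j(1+s_j)^{-1}=\prod_j(1+s_j)^{-1}.\qquad∎$$

This holds conditionally on the controls, so $E=(E_j)$ is independent of $Y=(Y_j)$.

### A.2 Bounding the Variance of $\bar q$

#### A.2.1 Notation

- Let $\rho\equiv n^{-1/p}$ and $L\equiv\log n$, with $n$ large.
- Constants $C,c_0>0$ may change from line to line. We write $a\lesssim b$ for $a\le CL^Cb$.
- An event is *overwhelming* if it fails with probability $o(n^{-K})$ for every $K$. Our variables are bounded by powers of $n$, so such failures are negligible in moments.
- For a unit vector $a\in\mathbb R^k$, let $\psi\equiv a^\top\varphi$ and $d(x,j)\equiv\psi(x)-\psi(Y_j)$. All bounds are uniform in $a$.

Given capacities $e_j\ge0$ with $\sum e_j>1$, the *fluid problem* is to transport $F$ to the controls at least cost, sending at most $e_j$ to $Y_j$. By duality, its unique solution is a partition into convex cells
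$$K_j=\{x\in\Omega:c(x,Y_j)+w_j=v(x)\},\qquad v(x)\equiv\min_j\{c(x,Y_j)+w_j\}.$$
It is characterized by $w\ge0$ and $F(K_j)\le e_j$, with equality whenever $w_j>0$. Call $j$ *saturated* if equality holds.

A cell of price zero contains its Voronoi cell. So when all $e_j>0$, all cells have positive mass. Their adjacency graph is then connected, and $w$ is unique and bounded. By compactness, $w$ is continuous in such $e$. Also, as $e_j\downarrow0$ with enough capacity remaining, the solution converges to the solution without control $j$.

Write $A_q(e)\equiv\sum_j\int_{K_j}q(x,j)\,dF$. The prices of $X_1,\dots,X_{l-1}$ satisfy the conditions above for the capacities $E/\Gamma$ of Corollary 2. Therefore $\tau$ solves that fluid problem, and
$$\bar q=A_q(E/\Gamma).\tag{1}$$

#### A.2.2 Regular configurations

Divide $\Omega$ into equal cubes, called *boxes*, of side $h\asymp(L^8/n)^{1/p}$. A control is *isolated* if no other control is within $\delta\equiv(nL^3)^{-1/p}$ of it. Call $(e,Y)$ *regular* if all $e_j>0$ and the isolated controls in each box $Q$ have total capacity at least $(1+\varepsilon/4)F(Q)$.

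**Lemma 2.** *The following event is overwhelming. We have $\max E_j\le L^2$ and $|\Gamma-l|\le\sqrt nL$. For every $t$ with $|t-l|\le\sqrt nL$, the pair $(E/t,Y)$ is regular, and it stays regular if one capacity is lowered to any positive value.*

*Proof.* The first two claims are standard tail bounds. Since $mG(Q)\asymp L^8$, Bernstein's inequality shows that, overwhelmingly, $\sum_{Y_j\in Q}E_j\ge(1-1/L)mG(Q)$, and $Q$ and its neighbors contain $O(L^8)$ controls.

Condition on which controls these are. The number of non-isolated controls in $Q$ has mean $O(L^{16}\delta^p/h^p)=O(L^5)$. By a packing argument, it changes by $O(1)$ when one control moves. McDiarmid's inequality shows that it is $O(L^5)$ except with probability $e^{-c_0L^2}$.

These controls, together with any one other, therefore contribute $O(L^7)=o(mG(Q))$ to the sum. Now use $mG(Q)\ge(1+\varepsilon)lF(Q)$ and a union bound over boxes. ∎

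**Lemma 3.** *In a regular configuration, $0\le v\le Ch^2L$. Hence $|x-Y_j|\le r\equiv Ch\sqrt L$ on $K_j$. Every point of $\Omega$ is within $Cr$ of a ball of radius $\delta/2$ contained in an unsaturated cell.*

*Proof.* Let $M(s)$ be the total $F$-measure of the boxes in which every control has price above $s$. For $s\ge0$ those controls are saturated, so their cells have measure at least $(1+\varepsilon/4)M(s)$. At a point $x$ of these cells, $v(x)>s$. Every control in the box of $x$ then has price above $s-ph^2/2$. Thus
$$M(s-ph^2/2)\ge(1+\varepsilon/4)M(s).$$
Since $M\le1$ and its positive values are at least $c_0h^p$, we get $M(Ch^2L)=0$. Every box therefore has a control of price at most $Ch^2L$, which bounds $v$.

Next take a cube $Q'\subset\Omega$ of side $Kr$ containing the given point. The boxes inside $Q'$ at distance at least $r$ from its boundary have measure at least $(1-C/K)F(Q')$. For a large constant $K$, their isolated controls have total capacity above $F(Q')$, while their cells lie in $Q'$. One of these controls is unsaturated. Its price is zero, so its cell contains the ball of radius $\delta/2$ around it. ∎

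#### A.2.3 Sensitivity to the capacities

Let $W_{ij}\equiv K_i\cap K_j$ be the *wall* between two cells, with surface measure $|W_{ij}|$. Identify $\omega\in\mathbb R^m$ with the function equal to $\omega_j$ on $K_j$, and define
$$\mathcal E(u,\omega)\equiv\sum_{i<j}\frac{(u_i-u_j)(\omega_i-\omega_j)}{|Y_i-Y_j|}\int_{W_{ij}}f,\qquad\mathcal E(\omega)\equiv\mathcal E(\omega,\omega).$$
The next proof uses the line-integration method for finite volume schemes (Eymard et al., 2000).

**Lemma 4.** *In a regular configuration, if $\omega$ vanishes on the unsaturated cells, then*
$$\sum_{i<j}|W_{ij}||\omega_i-\omega_j|\le C\mathcal E(\omega)^{1/2},\qquad\int_\Omega\omega^2\lesssim\rho^2\mathcal E(\omega),\qquad\int_{\partial\Omega}\omega^2\lesssim\rho\,\mathcal E(\omega).$$

*Proof.* The outer normal of $K_i$ on $W_{ij}$ is $\mathbf n_{ij}=(Y_j-Y_i)/|Y_j-Y_i|$. So a generic line with unit direction $\xi$ passes from $K_i$ to $K_j$ only if $(Y_j-Y_i)\cdot\xi>0$.

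Along a coordinate line these increments sum to at most one. Integrating over such lines and summing over coordinates gives $\sum|W_{ij}||Y_i-Y_j|\le p$. Cauchy–Schwarz gives the first bound.

Along the segment from $x$ to $x+s\xi$ the increments sum to at most $s+2r$. Therefore
$$(\omega(x+s\xi)-\omega(x))^2\le(s+2r)\sum_{\text{walls crossed}}\frac{(\omega_i-\omega_j)^2}{|(Y_j-Y_i)\cdot\xi|}.\tag{2}$$
The points $x$ whose segment crosses $W_{ij}$ have volume at most $s|W_{ij}||\mathbf n_{ij}\cdot\xi|$. The integral of (2) over those $x$ with both endpoints in $\Omega$ is thus at most $Cs(s+2r)\mathcal E(\omega)$.

Now integrate over displacements of length at most $Cr$. By Lemma 3, for every $x$, a set of these displacements of volume $c_0\delta^p$ leads to points where $\omega=0$. Hence $\delta^p\int\omega^2\le Cr^{p+2}\mathcal E(\omega)$, which is the second bound.

Finally, apply (2) with $x$ on a face of $\Omega$ and $\xi$ the inward normal. Integrating over the face and averaging over $0<s<r$ gives $\int_{\partial\Omega}\omega^2\le Cr^{-1}\int_\Omega\omega^2+Cr\mathcal E(\omega)$. ∎

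**Lemma 5.** *Let $q=d$ or $q=d^2$. In a regular configuration, as $\eta\to0$,*
$$|A_q(e+\eta)-A_q(e)|\le b_q\Big(\sum_j\eta_j^2/e_j\Big)^{1/2}+o(|\eta|),$$
*for deterministic constants $b_d\lesssim\rho^{3/2}$ and $b_{d^2}\lesssim\rho^2$.*

*Proof.* We use the following case of a theorem of Kitagawa et al. (2019). On a convex compact domain, for Lipschitz $\chi$, the integral $\int_{K_i}\chi$ is $C^1$ in $w$ wherever all cells have positive volume. Its derivative in $w_j$, for $j\ne i$, is $\int_{W_{ij}}\chi/|Y_i-Y_j|$. (The statement for densities extends to signed $\chi$ by linearity.)

Move the prices in direction $\omega$. Then $\sum_ju_jF(K_j)$ changes at rate $-\mathcal E(u,\omega)$, and $A_q$ changes at rate
$$\Lambda(\omega)=\sum_{i<j}(\omega_i-\omega_j)\int_{W_{ij}}\frac{q(x,j)-q(x,i)}{|Y_i-Y_j|}f .$$

Suppose $\omega$ vanishes on the unsaturated cells. For $q=d^2$ the fraction is $O(r)$, so Lemma 4 gives $|\Lambda(\omega)|\lesssim\rho\,\mathcal E(\omega)^{1/2}$.

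For $q=d$ the fraction is $-\nabla\psi(x)\cdot\mathbf n_{ij}+O(r)$. The divergence theorem in each cell gives
$$\Lambda(\omega)=-\int_\Omega\omega\,\mathrm{div}(f\nabla\psi)+\int_{\partial\Omega}\omega f\,\partial_{\mathbf n}\psi+O(r)\,\mathcal E(\omega)^{1/2}.$$
By Lemma 4, $|\Lambda(\omega)|\lesssim\rho^{1/2}\mathcal E(\omega)^{1/2}$.

Let $J$ be any set of saturated controls that includes all controls of positive price. The graph is connected and some control is unsaturated, so $\mathcal E$ is positive definite on vectors supported on $J$. By the implicit function theorem, the equations
$$F(K_j)=e_j+\eta_j\quad(j\in J),\qquad w_j=0\quad(j\notin J)$$
have a locally unique $C^1$ solution. By continuity of prices, for each small $\eta$ the true solution is one of these finitely many branches.

On the branch $J$, the gradient of $A_q$ at $\eta=0$ is the vector $u$ supported on $J$ such that $\mathcal E(u,\omega)=-\Lambda(\omega)$ for all $\omega$ supported on $J$. Taking $\omega=u$ shows that $\mathcal E(u)\lesssim\rho$ for $q=d$ and $\mathcal E(u)\lesssim\rho^2$ for $q=d^2$. Lemma 4 then gives
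$$\sum_je_ju_j^2=\int u^2\,dF\lesssim\rho^2\mathcal E(u).$$
Apply Cauchy–Schwarz to $u\cdot\eta$. ∎

**Lemma 6.** *$\mathrm{Var}(\bar d)\lesssim\rho^3/n$ and $\mathrm{Var}(\overline{d^2})\lesssim\rho^4/n$.*

*Proof.* Let $A\equiv A_q(E/l)$, set to zero if the total capacity is at most one. On the event of Lemma 2, integrate Lemma 5 along $t\mapsto E/t$ from $l$ to $\Gamma$. By (1), $|\bar q-A|\lesssim b_q/\sqrt n$. It remains to bound $\mathrm{Var}(A)$.

Let $A^{(j)}$ be the value of $A$ at $E_j=0$. It does not depend on $(E_j,Y_j)$, so the Efron–Stein inequality gives
$$\mathrm{Var}(A)\le\sum_j\mathbb E(A-A^{(j)})^2 .$$
Let $\gamma_j(s)$ be $|\partial A/\partial E_j|$ at $E_j=s$ when that configuration is regular, and zero otherwise. By Lemma 5, $A$ is locally Lipschitz in $E$ on the convex set of regular capacities, and almost everywhere
$$\sum_jE_j\gamma_j(E_j)^2\le b_q^2/l.\tag{3}$$

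On the event of Lemma 2, $|A-A^{(j)}|\le\int_0^{E_j}\gamma_j(s)\,ds$. For $s<1/n$ use $\gamma_j(s)\le b_q/\sqrt{ls}$, and for larger $s$ use Cauchy–Schwarz with weight $s$. This gives
$$(A-A^{(j)})^2\le\frac{8b_q^2}{l\,n}+2\log(nL^2)\int_0^{E_j}s\,\gamma_j(s)^2\,ds .$$
The survival function of $E_j$ equals its density. The last integral therefore has expectation $\mathbb E[E_j\gamma_j(E_j)^2]$. Summing over $j$ and using (3), we obtain $\mathrm{Var}(A)\lesssim b_q^2/n$. ∎

### A.3 Limit Theorems

**Proof of Proposition 2.** Let $s_n^2\equiv a^\top\Sigma_na=\mathbb E\sum_id_i^2$.

*Scale.* By (1) and Lemmas 2 and 3, $X_l$ is overwhelmingly within $r$ of its partner. By exchangeability the same holds for all treated units. Thus $s_n^2\lesssim n\rho^2$.

For the reverse bound, linear independence and compactness give $F\{|\nabla\psi|\ge c_0\}\ge c_0$. For $x$ in this set, the points $y$ with $|y-x|\le r$ and $|\psi(y)-\psi(x)|\le\theta$ have volume at most $Cr^{p-1}(\theta+r^2)$. Take $\theta$ to be a small multiple of $1/(nr^{p-1})$, so that $\theta\gtrsim\rho$. With probability at least $1/2$ no control lies in that region. Hence $|d_l|>\theta$ with probability bounded below, and $s_n^2\gtrsim n\rho^2$.

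*Mean.* We have $x-Y_{\tau(x)}=\nabla v(x)$ almost everywhere. Thus, overwhelmingly,
$$\bar d=\int f\,\nabla\psi\cdot\nabla v+O(r^2).$$
Integrating by parts and using $0\le v\lesssim\rho^2$ gives $|\bar d|\lesssim\rho^2$. This bounds $\mathbb ED$.

*Normality.* Let $W\equiv(\sum_id_i-l\bar d)/s_n$. Let $\kappa_j$ be $l$ times the $j$th cumulant of $d(x,\tau(x))/s_n$ under $x\sim F$, with $\tau$ held fixed. Overwhelmingly, $|\kappa_j|\lesssim n^{1-j/2}$ for each $j\ge2$. Also
$$\kappa_2=l\,\overline{d^2}/s_n^2-l\bar d^{\,2}/s_n^2 .$$
The first term has mean one and, by Lemma 6, variance $\lesssim1/n$. The second is overwhelmingly $\lesssim\rho^2$. So $\kappa_2\to1$ and $\kappa_j\to0$ for $j\ge3$, with convergence in every moment.

Apply Proposition 1 to $z=e^{\theta d/s_n}$ and differentiate $j\ge1$ times at zero. The result is
$$\mathbb E\Big[W^j+\sum_{i\le j-2}\beta_{ji}W^i\Big]=0.$$
The $\beta_{ji}$ are polynomials in $\kappa_2,\dots,\kappa_j$. They converge in every moment to the coefficients of the Hermite polynomial $H_j$ defined by $e^{\theta x-\theta^2/2}=\sum_jH_j(x)\theta^j/j!$.

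For even $j$, Hölder's inequality now shows that $\mathbb EW^j$ is bounded. It follows that $\mathbb EH_j(W)\to0$ for all $j\ge1$. All moments of $W$ therefore converge to those of $N(0,1)$.

*Centering and variance.* We have
$$a^\top(D-\mathbb ED)/s_n-W=l(\bar d-\mathbb E\bar d)/s_n,$$
whose second moment is $\lesssim\rho$ by Lemma 6. Corollary 1 with $q=d^2$ gives $\mathbb E(\sum_id_i^2-l\,\overline{d^2})^2\lesssim n\rho^4$. Hence $a^\top Va/s_n^2\to1$ in probability.

These conclusions hold along any sequence of unit vectors $a$. The Cramér–Wold device and polarization give the matrix statements. ∎

**Proof of Proposition 3.** Let $D(t)$ be the imbalance under labeling $t$. Overwhelmingly, $|D(t)|/l\lesssim\rho$ for all $t$.

Center the features at their matched-sample mean. Their sample covariance $\hat H$ does not depend on $t$ and converges to $H\equiv\mathrm{Cov}_F(\varphi)$, which is positive definite. At zero, the average log-likelihood has gradient $(0,D(t)/4l)$ and Hessian $-\mathrm{diag}(1,\hat H)/4$. It is concave with bounded third derivatives. So, with probability tending to one, its maximizer exists for every $t$ and equals
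$$(0,\hat H^{-1}D(t)/l)+O(|D(t)|^2/l^2).$$
The logistic function is $1/2+x/4+O(|x|^3)$. Uniformly in $t$, therefore,
$$S(t)-\tfrac12=(1+o_{\mathbb P}(1))\,\frac{D(t)^\top H^{-1}D(t)}{8l^2}.\tag{4}$$

For uniformly random $t$, Lindeberg's theorem shows that the conditional law of $\Sigma_n^{-1/2}D(t)$ converges in probability to $N(0,I)$. Here we use Proposition 2 and $\max_i|\Sigma_n^{-1/2}D_i|\lesssim n^{-1/2}$. If $\nu_n\to0$, the observed $\Sigma_n^{-1/2}D$ has the same limit.

Normalize $\Sigma_n^{1/2}H^{-1}\Sigma_n^{1/2}$ to have trace one. Every subsequence has a further subsequence on which this matrix converges. Along it, the rescaled observed and permuted statistics have the same continuous limit law. Hence $P$ is asymptotically uniform.

In case (a), Proposition 2 gives $\nu_n\lesssim n\rho^2=1/n$. In case (b), each feature changes sign under some coordinate reflection that preserves $F$, $G$ and the cost, so $\mathbb ED=0$. ∎

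**Proof of Proposition 4.** We compare with nearest neighbor matching, whose bias was studied by Abadie and Imbens (2006). Take $\psi(x)=|x|^2/2$. Then $\psi(x)-\psi(y)=x\cdot(x-y)-c(x,y)$, so
$$\bar d\ge\int_\Omega x\cdot\nabla v-\int_\Omega v=\frac12\int_{\partial\Omega}v-(p+1)\int_\Omega v.\tag{5}$$

Let $v_0(x)\equiv\min_jc(x,Y_j)\le v(x)$ and $\zeta_m\equiv\mathbb E\int_\Omega v_0$. Small balls centered on a face have half their volume in $\Omega$. Dominated convergence therefore shows that $m^{2/p}\zeta_m$ has a positive limit and that
$$\mathbb E\int_{\partial\Omega}v_0=(2p\,2^{2/p}+o(1))\,\zeta_m .$$

Let $R_j$ be the expected optimal cost for $j$ treated units. Its increments are nondecreasing, by the monotonicity of prices in Lemma 1. Since $R_l\ge l\zeta_m$,
$$\mathbb E\int_\Omega v=R_l-R_{l-1}\le R_{2l}/l-\zeta_m.\tag{6}$$

To bound $R_{2l}$, reserve a fraction $\beta<1/2$ of the controls, and suppose $4l\le\beta m$. Match all $2l$ treated units to the reserve by working upward through dyadic cubes and forming as many pairs as possible in each. A unit remains unmatched in a cube $Q$ only if $Q$ holds more treated units than reserve controls. By Chernoff's bound this has probability at most $Ce^{-c_0\beta m|Q|}$. The unit's cost thus has second moment at most $C(\beta m)^{-4/p}$.

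Now give each unit its nearest unreserved control instead, unless another treated unit has the same nearest control. Two units that share one are within twice the larger of their nearest neighbor distances, which has probability at most $C/m$. A union bound and Cauchy–Schwarz give
$$\frac{R_{2l}}{2l}\le\big((1-\beta)^{-2/p}+o(1)\big)\zeta_m+C(l/m)^{1/2}(\beta m)^{-2/p}.$$

Choose first $\beta$ and then $c_p$ small. By (6), $(p+1)\mathbb E\int v\le(p+1.1)\zeta_m$ for large $n$. Since $p\,2^{2/p}\ge p+2\log2>p+1.3$, (5) gives $|\mathbb ED|\ge c_0n\rho^2$.

Both $D-\mathbb ED$ and the permuted imbalance have second moment $\lesssim n\rho^2$. For $p\ge3$ they are negligible beside $\mathbb ED$, and (4) gives $P\to0$ in probability. ∎

**Proof of Proposition 5.** The original pairing is feasible for every $t$ and optimal for $T$. Thus $P$ is the fraction of labelings for which it remains optimal.

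Choose $K$ so that among any $K$ nonzero vectors in $\mathbb R^p$, two make an angle of at most $60^\circ$. Divide $\Omega$ into cubes of side $h_0\asymp\rho$. Call a cube *crowded* if it contains exactly $K$ units, all treated and all within $h_0/20$ of its center. The expected number of crowded cubes is at least $c_0n$, and moving one unit changes the number by at most two. By McDiarmid's inequality there are at least $c_0n/2$ with probability tending to one.

Place the origin at the center of a crowded cube. The partners of its units have norm at least $h_0/2$. So two of its pairs, $(x_1,y_1)$ and $(x_2,y_2)$, satisfy $y_1\cdot y_2\ge|y_1||y_2|/2$, and
$$c(x_1,y_1)+c(x_2,y_2)-c(x_1,x_2)-c(y_1,y_2)=(y_2-x_1)\cdot(y_1-x_2)\ge\Big(\tfrac12-\tfrac2{10}-\tfrac1{100}\Big)|y_1||y_2|>0 .$$
If $t$ reverses exactly one of these two pairs, then pairing $x_1$ with $x_2$ and $y_1$ with $y_2$ is feasible and cheaper. Different crowded cubes involve disjoint pairs, so $P\le2^{-c_0n/2}$. ∎
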